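# A short convergence proof for the outer iterates of a smoothing augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for the smoothing augmented Lagrangian method of Xu, Ye and Zhang. For locally Lipschitz data with gradient consistent smoothings, an accumulation point of the outer iterates is stationary if the penalty parameters are bounded, or if their extended weak constraint qualification holds at that point along the outer iterates. One inequality for the multiplier update supplies feasibility, complementarity and the sign condition in the constraint qualification. The original proof passes through the claim that the constraint qualification keeps the penalty parameters bounded. We avoid this claim and show that it is false. Two further examples show that the theorem fails if its conclusion, or its constraint qualification, is taken along the full iteration sequence with the original indexing.

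**Key words.** Nonsmooth optimization, smoothing function, augmented Lagrangian method, constraint qualification.

## 1 Introduction

Let $f,g_i,h_j:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Our subject is the computation of stationary points of

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,p,\qquad h_j(x)=0,\ j=p+1,\dots,q.
$$

For smooth constraints, the convergence of augmented Lagrangian methods with safeguarded multipliers is well understood [1]. Convergence under an extended Mangasarian–Fromovitz condition goes back to Birgin, Castillo and Martínez [3]; see [4, 6] for later developments. Boundedness of the computed multipliers under a constraint qualification is studied in [2, 5, 9]. Recent proofs treat feasibility and the multipliers of inactive constraints by separate arguments, each with its own cases for the penalty parameter; see [4, Lemmas 3.1 and 3.2] and [9, Theorem 3.4].

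For nonsmooth constraints, Xu, Ye and Zhang [13], building on [12], apply gradient steps to a smoothed augmented Lagrangian. They update the parameters whenever its gradient becomes small. We call the points where this happens *outer iterates*. Their main theorem [13, Theorem 3.1 and Corollary 3.1] asserts that accumulation points are stationary under either of two hypotheses: bounded penalty parameters, or a constraint qualification from [14] called the EWNNAMCQ. They reduce the second case to the first through [13, Theorem 3.2], which claims that the EWNNAMCQ bounds the penalty parameters.

We prove the theorem directly. The multiplier update has the form $\lambda=P(\bar\lambda+cu)$, where $P$ projects onto the cone $\Lambda$ of admissible multipliers, $u$ is the vector of constraint values and $c$ is the penalty parameter. It satisfies

$$
u^T(y-\lambda)\le\frac{\|y-\bar\lambda\|^2}{4c}\qquad\text{for all }y\in\Lambda. \tag{1.1}
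$$

The right side does not involve $\lambda$ and vanishes as $c\to\infty$. If the multipliers have an accumulation point, the limit of (1.1) is feasibility together with complementarity. If they have none, its normalized limit is the sign condition that contradicts the EWNNAMCQ. This removes the penalty bound, the separate feasibility and complementarity arguments, and the sign analysis of individual constraints. The constraint qualification is needed only at the point in question.

The ingredients have precedents. Normalizing unbounded multipliers is classical and is also used in [13]. Bounding multipliers instead of penalties is the approach of [2, 5, 9]. The variational form of the update underlies Rockafellar's proximal interpretation [11], and the estimate (1.1) with $y=0$ appears, as we recall it, in Börgens, Kanzow and Steck [7]. The simplification here comes from leaving $y$ free.

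The statements of [13] cannot all be proved as printed. Three corrections are necessary.

1. The EWNNAMCQ does not bound the penalty parameters, even for a linear program in one variable (Example 4.1). It does so for the relaxed test used in the experiments of [13], provided the outer iterates are bounded (Corollary 3.2).
2. Accumulation points must be taken along the outer iterates (Example 4.2). These are the only iterates to which the estimates in [13] apply, and [14, Theorem 3.1] makes the analogous restriction. The case of a convergent full sequence, which the proof in [13] assumes, is included (Corollary 3.1).
3. In the EWNNAMCQ, each outer iterate must be paired with the smoothing parameter that produced it (Example 4.3). This is the pairing that [13] uses when passing to the limit in its equation (3.8).

Section 2 recalls the definitions, Section 3 contains the algorithm and the proof, and Section 4 gives the examples. The proof does not depend on Section 4.

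Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial$ is the Clarke generalized gradient. We write

$$
\Phi:=(g_1,\dots,g_p,h_{p+1},\dots,h_q),\qquad \Lambda:=\mathbb R^p_+\times\mathbb R^{q-p},
$$

and $P$ is the Euclidean projection onto $\Lambda$.

## 2 Constraint qualifications

For $\lambda\in\Lambda$ and $u\in\mathbb R^q$, define the continuous residual

$$
r(\lambda,u):=\max\big\{|\min\{\lambda_i,-u_i\}|\ (i\le p),\ \ |u_j|\ (j>p)\big\}.
$$

It vanishes exactly when $u_i\le0$ and $\lambda_iu_i=0$ for $i\le p$, and $u_j=0$ for $j>p$. These conditions say that $\lambda$ maximizes $y\mapsto u^Ty$ over $\Lambda$. Thus

$$
r(\lambda,u)=0\iff u^T(y-\lambda)\le0\ \text{ for all }y\in\Lambda. \tag{2.1}
$$

The stationarity concept of [13], which includes feasibility, can therefore be written as follows.

**Definition 2.1 (Stationary point)** A point $x$ is stationary for (P) if some $\lambda\in\Lambda$ satisfies

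$$
0\in\partial f(x)+\sum_{i=1}^q\lambda_i\,\partial\Phi_i(x),\qquad r(\lambda,\Phi(x))=0.
$$

**Definition 2.2 (Gradient consistent smoothing)** Let $\varphi$ be locally Lipschitz. A family $\{\varphi_\rho:\rho>0\}$ of $C^1$ functions is a gradient consistent smoothing of $\varphi$ if the following holds at each $x$. Whenever $z_k\to x$ and $\rho_k\uparrow\infty$, we have $\varphi_{\rho_k}(z_k)\to\varphi(x)$, and every accumulation point of $\{\nabla\varphi_{\rho_k}(z_k)\}$ lies in $\partial\varphi(x)$.

We fix such smoothings $f_\rho$ of $f$ and $\Phi^i_\rho$ of $\Phi_i$, and put $\Phi_\rho:=(\Phi^1_\rho,\dots,\Phi^q_\rho)$.

**Definition 2.3 (EWNNAMCQ [13, 14])** Let $\rho_k\uparrow\infty$ and let $\bar x$ be an accumulation point of a sequence $\{z_k\}$. The extended weakly no nonzero abnormal multiplier constraint qualification holds at $\bar x$ along $(z_k,\rho_k)$ if, whenever $z_k\to\bar x$ and $\nabla\Phi^i_{\rho_k}(z_k)\to v_i$ for $i=1,\dots,q$ along a subsequence,

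$$
\mu\in\Lambda,\quad\sum_{i=1}^q\mu_iv_i=0,\quad\mu^T\Phi(\bar x)\ge0\quad\Longrightarrow\quad\mu=0. \tag{2.2}
$$

The Mangasarian–Fromovitz form of this condition, the EWGMFCQ, requires that $v_{p+1},\dots,v_q$ be linearly independent and that some $d$ make $\Phi_i(\bar x)+v_i^Td$ negative for $i\le p$ and zero for $i>p$. It implies (2.2). Indeed, the premises of (2.2) give $\sum_i\mu_i(\Phi_i(\bar x)+v_i^Td)\ge0$, so $\mu_1=\dots=\mu_p=0$, and linear independence gives $\mu=0$. Our results therefore hold under the EWGMFCQ as well.

In [13], convergent subsequences of smoothed gradients are taken as a direct consequence of gradient consistency. For completeness we verify that they exist.

**Lemma 2.1** *In the setting of Definition 2.2, the sequence $\{\nabla\varphi_{\rho_k}(z_k)\}$ is bounded.*

**Proof.** Let $\varphi$ be $L$-Lipschitz on a closed ball $U$ centered at $x$. Then all elements of $\partial\varphi(x)$ have norm at most $L$ [8, Proposition 2.1.2]. Fix $M>L$ and let $y_k$ minimize $\varphi_{\rho_k}(y)+M\|y-x\|$ over $U$. Any accumulation point $y$ of $\{y_k\}$ satisfies $\varphi(y)+M\|y-x\|\le\varphi(x)$, so $y=x$. Hence $y_k\to x$, and minimality gives $\|\nabla\varphi_{\rho_k}(y_k)\|\le M$ for large $k$.

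If $\|\nabla\varphi_{\rho_k}(z_k)\|>M$ infinitely often, the intermediate value theorem gives points $w_k\in[y_k,z_k]$ with $\|\nabla\varphi_{\rho_k}(w_k)\|=M$ for infinitely many $k$. Since $w_k\to x$, these gradients accumulate at an element of $\partial\varphi(x)$ of norm $M>L$, which is impossible. ∎

## 3 Smoothing augmented Lagrangian method

The smoothed Powell–Hestenes–Rockafellar function and its gradient are

$$
G^{\lambda,c}_\rho(x):=f_\rho(x)+\frac1{2c}\Big(\|P(\lambda+c\Phi_\rho(x))\|^2-\|\lambda\|^2\Big),
$$

$$
\nabla G^{\lambda,c}_\rho(x)=\nabla f_\rho(x)+\sum_{i=1}^q\big[P(\lambda+c\Phi_\rho(x))\big]_i\nabla\Phi^i_\rho(x).
$$

Here is the algorithm of [13] in vector notation. We have renamed its Armijo constant $\gamma$ and its penalty increments $\tau_k$.

**Algorithm 3.1** The data are $\beta,\gamma\in(0,1)$, $\hat\eta,\sigma>1$, positive sequences $\varepsilon_k\to0$ and $\tau_k\to\infty$, and bounds $\lambda_{\min}<0<\lambda_{\max}$. Let $P_B$ be the projection onto $B:=[0,\lambda_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^{q-p}$, and abbreviate

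$$
G_k:=G^{\bar\lambda^k,c_k}_{\rho_k},\qquad u_k:=\Phi_{\rho_k}(x_{k+1}).
$$

Start at $k=0$ with $x_0=x_1\in\mathbb R^n$, $\rho_0,c_0>0$, $\lambda^0\in\mathbb R^q$ and $\bar\lambda^0:=P_B(\lambda^0)$. Define $\lambda^1,\bar\lambda^1$ by (3.3). Parameters that are not reset keep their values.

1. Stop if $\nabla G_k(x_{k+1})=0$ and $r(\lambda^{k+1},u_k)=0$. Otherwise increase $k$ by one.

2. Put $x_{k+1}:=x_k-\alpha_k\nabla G_k(x_k)$, where $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ for which
$$
G_k(x_{k+1})\le G_k(x_k)-\gamma\alpha_k\|\nabla G_k(x_k)\|^2. \tag{3.1}
$$
Proceed to Step 3 if
$$
\|\nabla G_k(x_{k+1})\|<\hat\eta/\rho_k. \tag{3.2}
$$
If not, increase $k$ by one and repeat this step.

3. Put $\rho_{k+1}:=\sigma\rho_k$ and
$$
\lambda^{k+1}:=P(\bar\lambda^k+c_ku_k),\qquad\bar\lambda^{k+1}:=P_B(\lambda^{k+1}). \tag{3.3}
$$

4. Return to Step 1 if
$$
r(\lambda^{k+1},u_k)<\varepsilon_k. \tag{3.4}
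$$
If not, put $c_{k+1}:=c_k+\tau_{k+1}$, increase $k$ by one and return to Step 2.

The further requirement $\tau_k\varepsilon_k\to\infty$ of [13] will not be needed.

Let $\bar K$ be the set of indices at which Step 3 is executed. The *outer iterates* are the points $x_{k+1}$, $k\in\bar K$. In this section the EWNNAMCQ is taken along $(x_{k+1},\rho_k)_{k\in\bar K}$. The next lemma guarantees a supply of outer iterates, by the classical argument for the Armijo rule (cf. [10]).

**Lemma 3.1** *If the algorithm does not stop and $\{x_k\}$ has an accumulation point $\bar x$, then $\bar K$ is infinite.*

**Proof.** Otherwise there are a $C^1$ function $G$ and $\delta>0$ with $G_k=G$ and $\|\nabla G(x_k)\|\ge\delta$ for all large $k$. Then $\nabla G(\bar x)\ne0$, so some $t=\beta^l$ satisfies

$$
G(x-t\nabla G(x))<G(x)-\gamma t\|\nabla G(x)\|^2
$$

at $x=\bar x$, and hence near $\bar x$. Thus $\alpha_k\ge t$ infinitely often. The eventually decreasing sequence $G(x_k)$ therefore drops infinitely often by at least $\gamma t\delta^2$. This is impossible, since a subsequence converges to $G(\bar x)$. ∎

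**Theorem 3.1** *Let $x^*$ be an accumulation point of the outer iterates of Algorithm 3.1. If $\{c_k\}$ is bounded, or if the EWNNAMCQ holds at $x^*$ along $(x_{k+1},\rho_k)_{k\in\bar K}$, then $x^*$ is stationary for* (P).

**Proof.** Take an infinite $K\subseteq\bar K$ along which $x_{k+1}\to x^*$. All limits below are along $K$. By Step 3, $\rho_k\uparrow\infty$, so $u_k\to\Phi(x^*)$. By Lemma 2.1 we may assume that

$$
\nabla f_{\rho_k}(x_{k+1})\to v_0\in\partial f(x^*),\qquad\nabla\Phi^i_{\rho_k}(x_{k+1})\to v_i\in\partial\Phi_i(x^*).
$$

By (3.2) and (3.3),

$$
\nabla f_{\rho_k}(x_{k+1})+\sum_{i=1}^q\lambda_i^{k+1}\nabla\Phi^i_{\rho_k}(x_{k+1})=\nabla G_k(x_{k+1})\to0. \tag{3.5}
$$

Hence every accumulation point $\lambda^*$ of $\{\lambda^{k+1}\}_{k\in K}$ lies in $\Lambda$ and satisfies $v_0+\sum_i\lambda^*_iv_i=0$. It suffices to find one with $r(\lambda^*,\Phi(x^*))=0$.

If $\{c_k\}$ is bounded, then so is $\{\lambda^{k+1}\}_{k\in K}$, by (3.3). Also (3.4) fails only finitely often, because $\tau_k\to\infty$. So any accumulation point will do.

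Otherwise $c_k\to\infty$. For $y\in\Lambda$, the projection in (3.3) satisfies $(\bar\lambda^k+c_ku_k-\lambda^{k+1})^T(y-\lambda^{k+1})\le0$. Using $4a^Tb\le\|a+b\|^2$ and $\bar\lambda^k\in B$, we obtain

$$
u_k^T(y-\lambda^{k+1})\le\frac{(\lambda^{k+1}-\bar\lambda^k)^T(y-\lambda^{k+1})}{c_k}\le\frac{\|y-\bar\lambda^k\|^2}{4c_k}\to0. \tag{3.6}
$$

By (2.1), again any accumulation point will do. If there were none, then $\|\lambda^{k+1}\|\to\infty$, and $\lambda^{k+1}/\|\lambda^{k+1}\|$ would accumulate at a unit vector $\mu\in\Lambda$. Dividing (3.5), and (3.6) with $y=0$, by $\|\lambda^{k+1}\|$ would give

$$
\sum_{i=1}^q\mu_iv_i=0,\qquad\mu^T\Phi(x^*)\ge0,
$$

contrary to the EWNNAMCQ. ∎

Lemma 3.1 and Theorem 3.1 together give the following.

**Corollary 3.1** *Assume that the algorithm does not stop and that $\{x_k\}$ has an accumulation point. Then there are infinitely many outer iterates. If $\{c_k\}$ is bounded, or if the EWNNAMCQ holds at each accumulation point of the outer iterates, then all these accumulation points are stationary. In particular, under either hypothesis, if $\{x_k\}$ converges then its limit is stationary.*

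The proof also yields a valid bound on the penalty parameters for the test implemented in [13, (4.1)].

**Corollary 3.2** *Replace $\varepsilon_k$ in (3.4) by $\max\{\varepsilon_k,\epsilon\}$ with a fixed $\epsilon>0$. If the outer iterates are bounded and the EWNNAMCQ holds at each of their accumulation points, then $\{c_k\}$ is bounded.*

**Proof.** Otherwise $c_k\to\infty$, and there is an infinite $K\subseteq\bar K$ along which $r(\lambda^{k+1},u_k)\ge\epsilon$ and $x_{k+1}$ converges to some $x^*$. The case $c_k\to\infty$ in the proof of Theorem 3.1 does not use (3.4). It gives an accumulation point $\lambda^*$ of $\{\lambda^{k+1}\}_{k\in K}$ with $r(\lambda^*,\Phi(x^*))=0$, contradicting the continuity of $r$. ∎

## 4 Examples

We now justify the three corrections listed in the introduction. All the examples have $n=1$ and are compatible with the requirement $\tau_k\varepsilon_k\to\infty$.

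**Example 4.1 (The EWNNAMCQ does not bound the penalty parameters)** Consider

$$
\min\ -ax\quad\text{s.t.}\quad h(x):=x=0,
$$

with $h_\rho=h$ and $f_\rho(x)=-a_\rho x$, where $a_\rho\to a$ as $\rho\to\infty$. The EWNNAMCQ holds along every sequence, because $h_\rho'=1$. Take $x_1=0$ and $\lambda^0=0$; the other parameters are arbitrary. Then $G_k(x)=(\bar\lambda^k-a_{\rho_k})x+c_kx^2/2$. For $k\in\bar K$ the residual is $|x_{k+1}|$, and

$$
|\lambda^{k+1}-a_{\rho_k}|<\hat\eta/\rho_k,\qquad c_kx_{k+1}=\lambda^{k+1}-\bar\lambda^k. \tag{4.1}
$$

We consider two choices of $a_\rho$.

(i) Let $a_\rho=a=\lambda_{\max}+1+\hat\eta/\rho_0$. Then (4.1) gives $c_k|x_{k+1}|>1$.

(ii) Let $a=0$, so that the true multiplier lies in the interior of $B$. Put $a_\rho=(-1)^m\big(\hat\eta/\rho+\sup_{l\ge m}\sqrt{\varepsilon_l}\big)$ if $\rho=\rho_0\sigma^m$ with $m=0,1,\dots$, and $a_\rho=0$ otherwise. By (4.1), successive multipliers computed in Step 3 alternate in sign. Since $\bar\lambda^1=0$ and $\rho_k=\rho_0\sigma^m$ with $m\le k$, we get $c_k|x_{k+1}|\ge|\lambda^{k+1}|>\sqrt{\varepsilon_k}$.

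In both cases the algorithm never stops, since $G_0'(x_1)\ne0$ and no outer iterate is $0$. The set $\bar K$ is infinite, for otherwise the iterates would eventually stay in a level set of one strongly convex quadratic, contradicting Lemma 3.1. If $\{c_k\}$ were bounded, the lower bounds above would make (3.4) fail for all large $k\in\bar K$, and Step 4 would make $\{c_k\}$ unbounded. Hence $c_k\to\infty$.

By (4.1) the outer iterates tend to $0$, and so do the minimizers of $G_k$. No descent step increases the distance to the current minimizer, so the whole sequence converges to the solution $0$. Thus [13, Theorem 3.2] fails even for a convergent sequence, while Theorem 3.1 applies.

**Example 4.2 (Other accumulation points need not be stationary)** Let $f(x)=-x$, with the single inequality constraint $g=g_\rho\equiv-1$. There is no stationary point, and the EWNNAMCQ holds along every sequence. With $\lambda^0=0$, all multipliers and residuals vanish, $c_k$ is constant, and $G_k=f_{\rho_k}$.

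For each integer $m\ge2$, choose a $C^1$ function $\varphi_m$ that equals $-x$ on $(-\infty,m-2]$ and has the following values and derivatives.

| $x$ | $m-1$ | $m$ | $m+1$ |
|---|---|---|---|
| $\varphi_m(x)$ | $1-m$ | $m^2$ | $-m-3$ |
| $\varphi_m'(x)$ | $-2$ | $m$ | $2^{-m}$ |

Put $f_\rho=\varphi_m$ for $2^m\le\rho<2^{m+1}$, and $f_\rho=f$ for $\rho<4$. On any bounded set $f_\rho=f$ for large $\rho$, so this smoothing is gradient consistent.

Take $x_1=2$, $\rho_0=4$ and $\sigma=\hat\eta=2$. While $\rho_k=2^m$, the iterates run through

$$
m\to0\to1\to\dots\to m-1\to m+1.
$$

Indeed, each of these moves is a gradient step with $\alpha_k=1$ that lowers $\varphi_m$ by exactly the squared derivative, so it satisfies (3.1). Test (3.2) first holds at $m+1$, where the derivative is nonzero, and the next round starts there.

Every nonnegative integer is therefore a nonstationary accumulation point of $\{x_k\}$, although both hypotheses of the theorem hold. The sequence is unbounded, which [13] permits.

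**Example 4.3 (The pairing in the EWNNAMCQ matters)** Let $f=f_\rho=0$, with the single inequality constraint $g(x):=1+|x|\le0$, which has no feasible point. A gradient consistent smoothing is $g_\rho(x)=1+\psi(\rho x)/\rho$, where

$$
\psi(t)=\begin{cases}-t,&t\le0,\\ t^2-t,&0\le t\le1,\\ t-1,&t\ge1.\end{cases}
$$

Take $\beta=x_1=\frac12$, $\gamma=\frac14$, $\sigma=\hat\eta=\rho_0=2$, $c_0=\lambda^0=\lambda_{\max}=1$, $\tau_k=2^{k-1}$ and $\varepsilon_k=1/(k+2)$. We claim that for $k\ge1$,

$$
x_k=2^{-k},\qquad\rho_k=2^k,\qquad c_k=2^k-1,\qquad\bar\lambda^k=1.
$$

This holds for $k=1$. If it holds for $k$, then $G_k=g_{\rho_k}+\frac{c_k}2g_{\rho_k}^2$, $g_{\rho_k}(x_k)=1$ and $G_k'(x_k)=2^k$. The trial steps $\alpha\ge2^{-2k}$ land in $(-\infty,0]$, where $g_{\rho_k}\ge1$, and are rejected. The step $\alpha=2^{-2k-1}$ lands at $2^{-k-1}$, where $g_{\rho_k}=1-\delta$ with $\delta=2^{-k-2}$. It lowers $G_k$ by

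$$
\tfrac14-\tfrac12c_k\delta^2\ \ge\ \tfrac18=\gamma\alpha\,G_k'(x_k)^2,
$$

and is accepted. At the new point $G_k'=0$, so (3.2) holds and $\bar\lambda^{k+1}=1$. The residual $1-\delta$ exceeds $\varepsilon_k$, so $c_{k+1}=c_k+2^k$. This proves the claim.

Thus $x_k\to0$, which is not stationary. Since $g'_{\rho_k}(x_k)=1$, the EWNNAMCQ holds at $0$ along $(x_k,\rho_k)$, so that pairing is insufficient. Along $(x_{k+1},\rho_k)$ the derivatives are $0$ and the condition fails, as Theorem 3.1 predicts.
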